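# The Exact Price of Feedback in Brownian Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-stationary bandits with a budget on reward queries, worst-case theory says that every cut in feedback raises the regret and that a fixed query schedule is optimal in order. We show that both conclusions fail under diffusive drift, and we find an asymptotically optimal policy. Suppose the means move by about $\sigma$ per round and a fraction $\beta$ of the rounds may be queried. For $\sigma^2\ll\beta\ll\sqrt\sigma$, the optimal dynamic regret per round is
$$(1+o(1))\;6\,(\kappa C_\star/5)^{5/3}\,(\sigma^2/\beta)^{2/3}.$$
Here $\kappa$ is the density of ties for first place, and $C_\star$ is the value of a single sequential test whose sampling cost is quadratic. A prior-free algorithm attains this constant. For a fixed number of arms, the optimal regret with full feedback is $\Theta(\sigma)$, and a query rate of order $\sqrt\sigma$ is necessary and sufficient to match it. For independent Brownian arms we also determine the dependence on the number of arms, up to logarithms.

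## 1 Introduction

In a multi-armed bandit, an agent chooses repeatedly among $K$ arms with unknown rewards. In applications such as recommendation the rewards drift, and observing one means asking a person. Li and Li [1] combined these two features: the means have total variation $V_T$, and only $B$ of the $T$ rewards may be queried. They identified $K^{1/3}V_T^{1/3}T/B^{1/3}$ as the minimax dynamic regret. This is the full-feedback rate [2] for $B$ rounds, stretched by $T/B$. A schedule fixed in advance attains it.

The hard instances behind that rate keep the best arms nearly tied at all times. Random drift behaves differently. In the Brownian bandits of Slivkins and Upfal [3], near-ties are rare, so an agent can hope to save its queries for them. It must also spend queries to notice them. This raises a first question:

> *How much feedback does an agent need to follow drifting arms about as well as it could with all of it?*

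The problem is a restless control problem with partial observations. Even with full feedback, the bounds in [3] differ by a factor of about $1/\sigma$ (Table 1). A rate would also not single out a query rule, so we ask for more:

> *When feedback is scarcer than that, exactly how small can the regret be, and when should the agent ask?*

| Paper | Query rate | Upper bound | Lower bound |
|---|---|---|---|
| Slivkins and Upfal [3] | $1$ | $\tilde O(\sigma)$ | $\Omega(\sigma^2)$ |
| Rate of [1] at $V_T\approx\sigma T$ | $\beta$ | $\tilde O((\sigma/\beta)^{1/3})$ | worst case only |
| **This work** | $\sigma^2\le\beta\le1$ | $O(\sigma+(\sigma^2/\beta)^{2/3})$ | same order |
| **This work** | $\sigma^2\ll\beta\ll\sqrt\sigma$ | exact constant | same constant |

*Table 1: Regret per round under Brownian drift, for fixed $K$.*

Our contributions are as follows.

- **Tracking equals testing.** When feedback is scarce, the tracking problem has the same asymptotic value as one sequential test in which $n$ samples cost $n^2$. This gives the exact regret for a broad class of diffusions.
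- **The TieQue algorithm.** It runs a Kalman filter on the two leading arms and queries while their estimated gap is below an explicit threshold. It is asymptotically optimal, respects a hard budget, and needs no knowledge of the drift.
- **The whole trade-off.** We find the optimal order for every budget. This includes full feedback, which closes the gap in [3]. A fixed schedule needs a constant fraction of all rewards to match full feedback, whereas TieQue needs a fraction of order $\sqrt\sigma$.

## 2 Model and Problem Formulation

**Brownian bandits.** Let $K\ge2$, and let $p$ be a positive $C^2$ probability density on $[0,1]^K$. Let $X$ be the stationary solution of
$$dX=\tfrac12\nabla\log p(X)\,ds+dW$$
with normal reflection at the faces of the cube, so that $X(s)$ has density $p$. The means in round $t$ are $\mu_t=X(\sigma^2t)$. For $p\equiv1$ the arms are independent reflected Brownian motions, as in [3]. Other densities allow mean reversion, unequal arms and dependence between arms. Pulling arm $k$ pays $\mu_t^k$ plus independent $N(0,1)$ noise.

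**Constrained feedback.** As in [1], the agent pulls an arm $A_t$ and sees its reward only if it spends a query. It has $B=\lfloor\beta T\rfloor$ queries, where $0<\beta\le1$.

**Dynamic regret.** Let $\mathcal R_T(\mathcal A)=\mathbb E\sum_{t\le T}(\max_k\mu_t^k-\mu_t^{A_t})$, where the expectation includes $X$. Define
$$r(\mathcal A)=\limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal A)}T,\qquad r^*(\sigma,\beta)=\liminf_{T\to\infty}\inf_{\mathcal A}\frac{\mathcal R_T(\mathcal A)}T .$$
The infimum is over all algorithms within the budget, including those that know $\sigma$ and $p$.

**Two constants.** Let $\kappa$ be the density at zero of the gap between the two largest coordinates under $p$. For $p\equiv1$, $\kappa=K$.

A *test* observes $Y(n)=\theta n+W(n)$, with $W$ a standard Brownian motion, until a stopping time $\tau$. It then guesses a sign $d$ and suffers the loss $|\theta|\mathbf 1\{d\theta<0\}$. Set
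$$C_\star=\inf_{\text{tests}}\int_{\mathbb R}\mathbb E_\theta\big[\,|\theta|\mathbf 1\{d\theta<0\}+\tau^2\,\big]\,d\theta. \tag{1}$$
This is Chernoff's problem [4] with a flat prior and a quadratic sampling cost in place of a linear one.

## 3 Prior-free Algorithm for Brownian Bandits

### 3.1 Motivation and Challenges

- **Precision has a running cost.** Suppose a mean is known with precision (inverse variance) $n$. One round of drift lowers the precision by about $\sigma^2n^2$, and one query raises it by $1$. Holding precision $n$ therefore costs about $\sigma^2n^2$ queries per round. This explains the square in (1).
- **Queries cannot be returned.** Each round would like to hold the outcome of its own optimal test. Precision bought earlier still incurs its running cost, so the optima of different rounds could conflict. We show that they do not, because the optimal tests of successive rounds are nested.
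- **Queries take time.** The means move while a test runs, and querying the worse arm costs reward. Both effects must be negligible for every $\beta\ll\sqrt\sigma$.

### 3.2 TieQue Algorithm

**Overview.** Time is cut into blocks. Each block begins with a coarse survey, which usually leaves one arm. If it leaves more, a tracker follows two of them. A pilot phase chooses the parameters.

#### 3.2.1 The Track Subroutine

Let $Z\sim N(0,1)$ and $\psi(m,v)=\frac12(\mathbb E|m+\sqrt vZ|-|m|)$. This is the expected loss of guessing the sign of $m$ when $\theta\sim N(m,v)$.

Fix $h$ such that $h^{-1/2}$ is an integer at least $3$, and put $v_j=jh$. Define $G_1=\psi(\cdot,h)$ and
$$G_j(m)=\min\Big\{\psi(m,v_j),\ \ v_{j-1}^{-2}-v_j^{-2}+\mathbb E\,G_{j-1}(m+\sqrt hZ)\Big\}. \tag{2}$$
Let $b_j=\sup\{|m|:G_j(m)<\psi(m,v_j)\}$, with $\sup\emptyset=0$. Recursion (2) is backward induction for a test that may stop only at the posterior variances $v_j$. Its stopping thresholds are the $b_j$.

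Given $\sigma$, $h$ and an integer epoch length $L$, set $\varepsilon=\sigma\sqrt{2L/h}$ and
$$J=\lceil\varepsilon^{-1/4}\rceil,\qquad \rho=\varepsilon J^{2/3},\qquad S=\lceil5/(h\varepsilon^2)\rceil. \tag{3}$$

A *duel* queries arm $k$ in round $t$ and arm $l$ in round $t+1$. The difference of the rewards is $\theta_t+N(0,2)$, where $\theta_t=\mu_t^k-\mu_{t+1}^l$. The tracker runs the Kalman filter that treats $\theta_t$ as a Gaussian random walk with step variance $2\sigma^2$ and a flat prior.

The *target* of an epoch is the value of $\theta_t$ at $S$ rounds after the epoch starts. Write $\varepsilon m$ for its posterior mean. To *buy down* to a given variance, the tracker duels until the target has that posterior variance. It adds independent Gaussian noise to the last outcome so as to hit the variance exactly.

**Algorithm 1: Track$(k,l)$**, for $J$ epochs of $L$ rounds.

1. At the start of epoch $0$, buy down to $\varepsilon^2v_J$ and set $j\leftarrow J$.
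2. In each epoch $i=0,\dots,J-1$:
   - (a) While $|m|<b_j$, buy down to $\varepsilon^2v_{j-1}$ and set $j\leftarrow j-1$.
   - (b) For the rest of the epoch, pull $k$ if $m\ge0$ and $l$ otherwise, without querying.
   - (c) Set $j\leftarrow j+1$.

Step (c) records that the next target has $2\sigma^2L=h\varepsilon^2$ more variance. If a purchase cannot finish before the target round, Track stops querying. This does not happen in the regime we use (Appendix B.3).

#### 3.2.2 The TieQue Framework

The procedure **Survey$(\rho,\Lambda)$** is successive elimination [5]. Its stages have widths $\gamma=2^s\rho$ for $s=\lceil\log_2(1/\rho)\rceil,\dots,0$. In each stage, if at least two arms remain, it queries each of them $\lceil\Lambda/\gamma^2\rceil$ times. It then discards the arms whose sample mean is more than $6\gamma$ below the largest.

We use two families of *block policies*, which start afresh in every block.

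- The policy $\pi(\sigma,h,L)$ is defined when $\varepsilon\le1/10$ and $S<L$. It reserves the maximum duration of Survey$(\rho,\ln^2(1/\varepsilon))$, runs it, and pulls a survivor in any unused rounds. For the next $JL$ rounds it runs Track on two survivors, or pulls the only survivor.
- The policy $\pi'(K',\rho,\Lambda,w)$ has blocks of $w$ rounds. It runs Survey$(\rho,\Lambda)$ on the first $K'$ arms and pulls a survivor for any remaining rounds.

Enumerate these policies, with rational parameters, as $\pi_1,\pi_2,\dots$.

**Algorithm 2: TieQue$(K,T,B)$.**

1. Let $M=\lfloor\ln T\rfloor$. The candidates are those of $\pi_1,\dots,\pi_M$ whose block length is at most $M$.
2. Run each candidate for $\lceil\sqrt T\rceil$ blocks. Query every round, but show the candidate only the rewards it requests.
3. Among the candidates with request rate at most $B/T-3T^{-1/8}$, take one with the highest average reward. Run it to the end.
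4. If there is no such candidate, or once $B$ queries are spent, pull arm $1$ without querying.

## 4 Main Theoretical Result

**Theorem 4.1.** *Fix $K$ and $p$. TieQue uses at most $B$ queries, and the following hold.*

*(i) If $\beta/\sigma^2\to\infty$ and $\beta/\sqrt\sigma\to0$, then both $r(\mathrm{TieQue})$ and $r^*(\sigma,\beta)$ equal*
$$(1+o(1))\;6\Big(\frac{\kappa C_\star}5\Big)^{5/3}\Big(\frac{\sigma^2}\beta\Big)^{2/3}.$$

*(ii) For all sufficiently small $\sigma$ and all $\beta\in(0,1]$, both are $\Theta\big(\min\{1,\ \sigma+(\sigma^2/\beta)^{2/3}\}\big)$.*

The stationary law enters (i) only through $\kappa$. By (ii), the regret is within a constant factor of the full-feedback optimum exactly when $\beta=\Omega(\sqrt\sigma)$.

To let $K$ grow, define
$$u=(\sigma^2/\beta)^{1/4},\qquad \Phi=\min\big\{1,\ u,\ K\sigma+K^{5/3}(\sigma^2/\beta)^{2/3}\big\}.$$

**Theorem 4.2.** *Let $p\equiv1$. There are absolute constants $c,C,\sigma_0>0$ such that, for all $K\ge2$, $\sigma\le\sigma_0$ and $\beta\in(0,1]$,*
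$$c\,\Phi\le r^*(\sigma,\beta)\le r(\mathrm{TieQue})\le C\,\Phi\ln^2(1/\sigma).$$

With full feedback, this gives $\tilde\Theta(\min\{K\sigma,\sqrt\sigma\})$.

### 4.1 Proof Sketch

Complete proofs are in Appendices B–D. For a block policy $\pi$, let $r(\pi)$ and $q(\pi)$ be its expected regret and queries per round. We charge each query the price
$$\lambda(\varepsilon)=\varepsilon^5/(8\sigma^2).$$
The *scarce limit* means $\varepsilon\to0$ and $\sigma/\varepsilon^2\to0$, with $K$, $p$ and $h$ fixed.

#### 4.1.1 Feasibility of TieQue

**Lemma 4.3.** *TieQue uses at most $B$ queries, and $r(\mathrm{TieQue})\le r(\pi_i)$ for every $i$ with $q(\pi_i)<\beta$.*

It therefore suffices to exhibit one good block policy.

#### 4.1.2 Reduction to a Sequential Test

**Lemma 4.4 (The grid test).**

*(a) $G_j(m)<\psi(m,v_j)$ exactly when $|m|<b_j$. Moreover, $0=b_1\le b_2\le\cdots$ and $b_j\le j^{2/3}$.*

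*(b) $0<C_\star<\infty$, and*
$$C_\star\le\liminf_{j\to\infty}\int G_j\le\limsup_{j\to\infty}\int G_j\le(1+\sqrt h)^2C_\star+\sqrt h/2 .$$

In the *free model* for a pair $k,l$, all coordinates of $X$ are independent. Coordinates $k$ and $l$ are unreflected Brownian motions, and the others are reflected ones.

**Lemma 4.5 (Tracking equals testing).** *Run Track in the free model with a flat prior on the initial gap, far enough into the scarce limit. Let $m_\circ$ be the value of $m$ after step 1, and let $(m_i,j_i)$ be the state in step 2(b) of epoch $i$. Given $m_\circ$, this state has the law of the final state of the optimal grid test started at $(m_\circ,J+i)$. In particular,*
$$\mathbb E\big[\psi(m_i,v_{j_i})+v_{j_i}^{-2}-v_{J+i}^{-2}\,\big|\,m_\circ\big]=G_{J+i}(m_\circ). \tag{4}$$

Thus the tracker solves the testing problems of all epochs at once.

#### 4.1.3 Bounding Total Regret

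**Lemma 4.6.** *Let $C_h=(1+\sqrt h)^2C_\star+\sqrt h$. In the scarce limit, $\pi=\pi(\sigma,h,L)$ satisfies*
$$r(\pi)+\lambda(\varepsilon)\,q(\pi)\le\big(\tfrac\kappa2C_h+o(1)\big)\varepsilon^2 .$$

Theorem 5.1 below matches this bound as $h\to0$. Comparing the two bounds at nearby prices determines $r(\pi)$ and $q(\pi)$ separately, which gives Theorem 4.1(i).

## 5 Lower Bound

**Theorem 5.1.** *Fix $K$ and $p$, and let $Q_T$ be the number of queries of an arbitrary algorithm. As $\varepsilon\to0$, uniformly in $\sigma$,*
$$\liminf_{T\to\infty}\inf_{\mathcal A}\frac{\mathcal R_T(\mathcal A)+\lambda(\varepsilon)\,\mathbb EQ_T}T\ge\big(\tfrac\kappa2C_\star-o(1)\big)\varepsilon^2 .$$

The proof charges the queries to the rounds in which their information decays. It then shows that all the observations preceding a given round form a sequential test about that round's gap.

**Theorem 5.2.** *There are $c,\sigma_0>0$ such that $r^*(\sigma,\beta)\ge c\,\Phi$ for all $\sigma\le\sigma_0$ and all $\beta$. If the query times of $\mathcal A$ are independent of the means, then*
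$$r(\mathcal A)\ge c\min\{1,\ u,\ K\sigma/\sqrt\beta\}.$$
*The constants are absolute for $p\equiv1$. Otherwise they depend on $K$ and $p$.*

**Remark 5.3.** Take fixed $K$ and $\beta=\sqrt\sigma$. Every schedule chosen in advance has regret $\Omega(\sigma^{3/4})$, even if it chooses the queried arms adaptively. TieQue has regret $O(\sigma)$.

## Limitations and Future Work

The exact constant assumes Gaussian noise, a common volatility and a fixed number of arms. With unequal volatilities our nesting argument does not apply. For $\beta$ of order $\sqrt\sigma$ or larger, we determine the order of the regret but not its constant. We have no closed form for $C_\star$, although Lemma 4.4 shows that recursion (2) approximates it. Finally, the pilot phase is a generic search with only a long-run guarantee. A practical way to tune the tracker online would be valuable.

## A Related Work

**Non-stationary bandits.** Worst-case rates are known with and without knowledge of the amount of change [2, 6, 7]. Gap-dependent bounds for slowly varying means appear in [8]. For stochastic drift, Bayesian regret bounds are given in [3, 9, 10]. We know of no earlier sharp constant or query trade-off for Brownian bandits.

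**Learning with constrained feedback.** Query budgets were studied for stationary rewards in [11] and for bounded variation in [1]. Our exponent $2/3$ agrees with that of offline active learning for a $1/2$-Hölder function in one dimension with margin exponent one [12]. Dance and Silander [13] solve costly observation of a Kalman filter when the loss depends only on the variance. Our loss also depends on the posterior mean.

**Sequential testing.** The testing problem is a variant of Chernoff's [4]. Equal attention to two Gaussian alternatives is known to be optimal in the static case [14]. Our monotone thresholds form a barrier in the sense of Root [15]. Reducing dynamic information acquisition to static problems has precedents in economics, for entropy costs [16] and for a two-state chain [17]. The reduction for Gaussian sampling of diffusing arms is, to our knowledge, new.

## B Proof of Theorem 4.1

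Implicit constants in this appendix may depend on $K$, $p$ and $h$. We use three elementary facts:
$$\psi(m,v+v')=\psi(m,v)+\mathbb E\,\psi(m+\sqrt vZ,v'),\quad \int\psi(m,v)\,dm=\frac v2,\quad \psi(m,v)\le\sqrt v\,e^{-m^2/2v}. \tag{5}$$

### B.1 The Grid Test (Proof of Lemma 4.4)

**Part (a).** Let $D_j=\psi(\cdot,v_j)-G_j$ and $c_j=v_{j-1}^{-2}-v_j^{-2}$. By (2) and (5), $D_1=0$ and
$$D_j(m)=\big(\psi(m,h)-c_j+\mathbb E\,D_{j-1}(m+\sqrt hZ)\big)^+ .$$
Gaussian convolution preserves the property of being even and nonincreasing in $|m|$. Each $D_j$ therefore has this property. It is also continuous, so $\{D_j>0\}=(-b_j,b_j)$. Since $c_j$ decreases, induction gives $D_j\le D_{j+1}$, and hence $b_j\le b_{j+1}$.

If $D_j(m)>0$, then $\psi(m,v_j)>c_j\ge2h^{-2}j^{-3}$. By (5) and $h\le1/9$, this gives $m^2\le7hj\ln j\le j^{4/3}$.

**A rounding inequality.** Let $J\ge h^{-1/2}$. Start from the prior $\theta\sim N(m,v_J)$ and observe the Brownian signal. At the posterior variances $v_J,v_{J-1},\dots$, the posterior mean is a random walk with $N(0,h)$ steps. Hence $G_J(m)$ is the minimum of $\mathbb E[\text{loss}+\tau^2-v_J^{-2}]$ over tests whose final posterior precision $\tau$ lies on the grid $\{1/v_j\}$. Randomization does not lower this minimum.

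Now take any test, with final posterior precision $\tau$. Round $\min\{\tau,h^{-1/2}\}$ up to the grid. Since $h^{-1/2}=1/v_j$ for $j=h^{-1/2}$, rounding multiplies it by at most $1+\sqrt h$. Keep the original guess if $\tau\le h^{-1/2}$, and otherwise guess the sign of the posterior mean. This yields
$$G_J(m)\le\mathbb E[\text{loss}]+(1+\sqrt h)^2\,\mathbb E\big[\min\{\tau^2,1/h\}\mathbf 1\{\tau>1/v_J\}\big]+e_J(m). \tag{6}$$
Here $e_J(m)=\mathbb E\,\psi\big(m+(v_J-\sqrt h)^{1/2}Z,\sqrt h\big)$ is the loss of always guessing at precision $h^{-1/2}$. By (5), $\int e_J=\sqrt h/2$.

**Part (b).** Under the measure $\int\mathbb P_\theta\,d\theta$, the statistic $m=v_JY(1/v_J)$ has Lebesgue law. Given the signal up to time $1/v_J$, we have $\theta\sim N(m,v_J)$. Take any test in (1), delay it until at least time $1/v_J$, apply (6), and integrate over $m$. This proves the upper bound.

Let $\tau_A$ be the first time that $|Y|=A$, with guess $\operatorname{sign}Y$. Its error probability is at most $e^{-2A|\theta|}$, so its integrated loss is at most $1/(2A^2)$. Also, $\mathbb E_\theta\tau_A^2$ is bounded for $|\theta|\le1$. It is at most $A^2/\theta^2+A/|\theta|^3$, the second moment of the one-sided passage time. So it is integrable, and $C_\star<\infty$.

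Run this test alongside the optimal grid test started at precision $1/v_J$, and follow whichever stops first. Using $\min\{a,x+y\}\le\min\{a,x\}+y$ for $y\ge0$, we obtain
$$C_\star\le\int G_J+\frac1{2A^2}+\int\mathbb E_\theta\min\{\tau_A^2,v_J^{-2}\}\,d\theta .$$
Let $J\to\infty$ by dominated convergence, and then let $A\to\infty$. This proves the lower bound.

Finally, cut any test off at time $1$. This raises its loss, integrated over $|\theta|\le1$, by at most $\int\mathbb E_\theta\tau^2d\theta$. The Neyman–Pearson lemma for each pair $\pm\theta$ then gives $C_\star\ge\int_{-1}^1|\theta|\,\mathbb P(Z>|\theta|)\,d\theta>0$. ∎

### B.2 Localization and the Survey

For $k<l$, let $\kappa_{kl}$ be the integral of $p$ over $\{z_k=z_l=\max_jz_j\}$, with respect to the coordinates other than $z_l$. Then $\sum_{k<l}\kappa_{kl}=\kappa/2$. Define
$$N^+_{kl}=\{z:\min(z_k,z_l)\ge\max\nolimits_jz_j-12\rho\},$$
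$$N^-_{kl}=\{z:\ |z_k-z_l|\le\rho,\ \ z_k,z_l\in(\rho,1-\rho),\ \ z_j<\min(z_k,z_l)-2\rho\text{ for }j\ne k,l\}.$$

**Lemma B.1.** *Let $\varepsilon\to0$, with $J$ and $\rho$ as in (3). Run $X$ from $z$ for a time $s=O(J\varepsilon^2)$.*

*(a) Except with probability $\varepsilon^{\omega(1)}$, no coordinate moves by more than $\rho$. The same holds in the free model.*

*(b) If $z_k,z_l\in(\rho,1-\rho)$, the path law is within total variation $O(\rho)$ of the free model.*

*(c) Let $z\sim p$. On $N^+_{kl}$, the density of $z_k-z_l$ is at most $\kappa_{kl}+O(\rho)$. On $N^-_{kl}$, it equals $\kappa_{kl}+O(\rho)$ throughout $[-\rho,\rho]$.*

*Proof.* (a) Reflection does not increase the oscillation of a coordinate. The drift contributes $O(s)=o(\rho)$, and $\rho^2/s=\Omega(J^{1/3})$. Apply the Gaussian maximal inequality.

(b) By Girsanov's theorem, removing the bounded drift costs relative entropy $O(s)$. By Pinsker's inequality, it costs total variation $O(\sqrt s)=O(\rho)$. By (a), removing the reflection of coordinates $k$ and $l$ costs a further $\varepsilon^{\omega(1)}$.

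(c) The density $p$ is Lipschitz. Each slice $\{z_k-z_l=x\}$ of either set, for $x$ in the relevant range, differs in volume by $O(\rho)$ from the set defining $\kappa_{kl}$. ∎

Call a block *regular* if no mean moves by more than $\rho$ from its initial value, and each noise average in a survey stage of width $\gamma$ has absolute value at most $\gamma$. The noise condition fails with probability at most $2K(\log_2(1/\rho)+2)e^{-\Lambda/2}$.

**Lemma B.2.** *Let $\rho\le1$ and $\Lambda\ge4$. In a regular block, every arm that is optimal in some round survives. If two or more arms survive all stages, each stays within $12\rho$ of the best mean throughout the block. Restricted to regular blocks:*

- *two or more arms survive all stages with probability $O(K\rho)$;*
- *the survey makes $O(K\Lambda/\rho)$ queries in expectation;*
- *those queries have expected regret $O(K\Lambda\log(2/\rho))$.*

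*The implicit constants are absolute multiples of $\max p$.*

*Proof.* Let $x$ be the initial means. Each sample mean at width $\gamma$ is within $2\gamma$ of its initial mean. So an arm with initial gap at most $2\rho$ is never discarded, and an arm with initial gap above $10\gamma$ is discarded at width $\gamma$. This proves the first two claims.

Arm $k$ is queried at width $\gamma$ only if $|x_k-\max_{l\ne k}x_l|\le20\gamma$. This event has probability at most $40\gamma\max p$. The arm is then queried $O(\Lambda/\gamma^2)$ times, with regret at most $22\gamma$ each time. Summing over arms and stages gives the last two bounds. Taking $\gamma=\rho$ gives the first. ∎

### B.3 The Tracker (Proof of Lemma 4.5)

Let $\mathbb P_x$ be the free model in which the gap $\mu^k-\mu^l$ equals $x$ when Track starts, and let $\mathbb M=\int\mathbb P_x\,dx$. Here $\theta_t$ is exactly a Gaussian random walk. Under $\mathbb M$, the first duel outcome has Lebesgue law. Conditionally on that outcome, $\mathbb M$ is a probability measure under which the filter gives the true posterior. By translation invariance, $\varepsilon m_\circ$ and every target have Lebesgue law.

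**Length of a purchase.** Suppose the target has posterior variance $P\ge h\varepsilon^2$. Let $y\le2\sigma^2S$ be the variance of the drift between the current duel and the target. Gaussian conditioning shows that a full duel adds
$$\frac{(1-y/P)^2}{2+y(1-y/P)}=\tfrac12-o(1)$$
to the target's precision, because $y/P\le S/L=O(\sigma^2/\varepsilon^4)\to0$. The first duel is the case $P=\infty$.

Since $j\le2J$, each purchase adds precision $\Omega(\varepsilon^{-2}J^{-2})$, which tends to infinity. Rounding to whole duels is therefore negligible, and
$$\text{queries in a purchase}=(4+o(1))\times\text{precision added}. \tag{7}$$
An epoch adds precision at most $1/(h\varepsilon^2)$. Its purchases thus finish within $S$ rounds.

**Nesting.** Each purchase in step 2(a) lowers the posterior variance by exactly $h\varepsilon^2$, by a design fixed when the purchase starts. It therefore adds to $m$ an $N(0,h)$ increment independent of the past. A change of epoch leaves $m$ unchanged.

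After $s$ such purchases in total, the state in epoch $i$ is thus $(m_\circ+\xi_s,\ J+i-s)$. Here $\xi$ is a Gaussian random walk independent of $m_\circ$, extended by independent steps after the last purchase. On this walk, the optimal grid test started at $(m_\circ,J+i)$ stops at
$$s_i=\min\{s\ge0:|m_\circ+\xi_s|\ge b_{J+i-s}\}.$$
The $b_j$ are nondecreasing, so $s_0\le s_1\le\cdots$. The tracker stops at $s_0$ in epoch $0$. In epoch $i$ it resumes from $s_{i-1}\le s_i$ and applies the rule that defines $s_i$. It therefore stops at $s_i$. ∎

### B.4 The Cost of a Block (Proof of Lemma 4.6)

*Cost* means regret plus $\lambda=\lambda(\varepsilon)$ per query. We will use
$$\lambda=\frac{\varepsilon^3L}{4h},\qquad L\varepsilon^2\to\infty,\qquad\rho^3=o(\varepsilon^2).$$
Let $f(x)$ be the expected cost of Track under $\mathbb P_x$, with regret measured against the better of its two arms. We first show that
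$$\int_{|x|\le12\rho}f(x)\,dx\le(C_h+o(1))\,JL\varepsilon^2. \tag{8}$$
Step 2(a) buys nothing outside the event $E=\{|m_\circ|<b_{2J}\}$, and $\mathbb M(E)=O(\varepsilon J^{2/3})$.

**Step 1: Rounds without queries.** In such a round of epoch $i$, the gap has posterior mean $\varepsilon m_i$ and variance at most $\varepsilon^2(v_{j_i}+h)$. The target has Lebesgue law, so (5) gives
$$\mathbb M[\psi(m_i,v_{j_i}+h)]=\mathbb M[\psi(m_i,v_{j_i})]+\varepsilon h/2 .$$
These rounds contribute at most $\varepsilon L\sum_i\mathbb M[\psi(m_i,v_{j_i})]+JL\varepsilon^2h/2$.

**Step 2: The price of the queries in step 2(a).** The total precision added, multiplied by $\varepsilon^2$, telescopes to
$$\frac1{v_{j_{J-1}}}-\frac1{v_J}+\sum_{i<J-1}\Big(\frac1{v_{j_i}}-\frac1{v_{j_i+1}}\Big)\le\mathbf 1_E\Big(\frac1h+h\sum_iv_{j_i}^{-2}\Big).$$
By (7), these queries contribute at most
$$(1+o(1))\,\varepsilon L\sum_i\mathbb M\big[v_{j_i}^{-2}-v_{J+i}^{-2}\big]+O(L\varepsilon^2J^{2/3}).$$
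By (4) and Lemma 4.4(b), Steps 1 and 2 together contribute at most $(C_h+o(1))JL\varepsilon^2$.

**Step 3: Regret during step 2(a).** A purchase from index $j$ to $j-1$ lasts $O(\varepsilon^{-2}j^{-2})$ rounds. Given the past, each has expected regret at most $\varepsilon(b_j+\sqrt{v_j})\le2\varepsilon j^{2/3}$. Between two such purchases, some epoch must end with $j_i=j-1$. The total contribution is therefore
$$O(\varepsilon^{-1})\;\mathbb M\Big[\mathbf 1_E\Big(1+\sum_ij_i^{-4/3}\Big)\Big].$$

We claim that $\mathbb M(E\cap\{j_i\le j\})=O(\varepsilon j^{2/3})$ for all $j\ge1$. For $j\ge J+i$, use the bound on $\mathbb M(E)$. For smaller $j$, the event forces $|m_\circ+\xi_{J+i-j-1}|<b_{j+1}$, which has measure $2\varepsilon b_{j+1}$.

Summing over dyadic ranges of $j_i$ gives $\mathbb M[\mathbf 1_Ej_i^{-4/3}]=O(\varepsilon)$. The contribution is thus $O(J)=o(JL\varepsilon^2)$.

**Step 4: The initial purchase.** It lasts $O(1/(J\varepsilon^2))$ rounds. For $|x|\le12\rho$, each has expected cost $O(\rho+\lambda)$. Integrating over these $x$ gives $O(J^{1/3}+L\varepsilon^2)=o(JL\varepsilon^2)$. This proves (8).

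**Step 5: The true model.** With $\Lambda=\ln^2(1/\varepsilon)$, the survey reserves $O(\Lambda/\rho^2)=o(L)$ rounds. By Lemma B.1(a), a block is irregular with probability $\varepsilon^{\omega(1)}$. The price of all the queries in a block is always $O(\varepsilon JL)$, and regret is at most $1$ per round. Irregular blocks are therefore negligible.

By Lemma B.2, the reserved rounds of regular blocks have expected cost $O(\Lambda\log(2/\rho)+\lambda\Lambda/\rho)=o(JL\varepsilon^2)$.

In a regular block with one survivor, the last $JL$ rounds cost nothing. With more survivors, they cost $O(\rho JL)$. Events of probability $O(\rho^2)$ therefore contribute $O(\rho^3JL)=o(JL\varepsilon^2)$. This covers three or more survivors. It also covers two survivors of which one starts Track within $\rho$ of the boundary.

In the remaining case the survivors are a pair $k<l$, and one of them is optimal in each round. Track starts from some $z\in N^+_{kl}$, at a deterministic time and with fresh noise. Truncate its cost at the bound $O(\rho JL)$ and apply Lemma B.1(b), noting that $N^+_{kl}$ has probability $O(\rho)$. The pair contributes at most
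$$\mathbb E\big[\mathbf 1\{z\in N^+_{kl}\}f(z_k-z_l)\big]+O(\rho^3JL).$$
Apply Lemma B.1(c) and (8), sum over pairs, and divide by the block length. ∎

### B.5 Calibration (Proof of Lemma 4.3)

Step 4 of Algorithm 2 enforces the budget. Now fix $\sigma$, $p$ and $\beta$, and let $T\to\infty$.

The process $X$ is reversible. It has a spectral gap, because the cube satisfies a Poincaré inequality and $p$ is bounded above and below. For any block policy, the per-block averages of reward, regret and requests therefore have bounded variances and geometrically decaying covariances, uniformly over policies. Their averages over $n$ blocks have variance $O(1/n)$.

Apply Chebyshev's inequality to each candidate's pilot run, and to the run it would have after the pilot if there were no budget. With probability $1-o(1)$, all these averages are within $T^{-1/8}$ of their means.

On this event, for large $T$, any fixed $\pi_i$ with $q(\pi_i)<\beta$ is eligible. The chosen policy thus has regret at most $r(\pi_i)+O(T^{-1/8})$ per round. It requests at most $B-T^{7/8}+M$ queries. The pilot lasts at most $M^2\lceil\sqrt T\rceil$ rounds, so the budget is not reached and the pilot's regret is $o(T)$. ∎

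### B.6 Total Regret

**Part (i).** Put
$$\varepsilon_*=\Big(\frac{8\kappa C_\star\sigma^2}{5\beta}\Big)^{1/3},\qquad\Gamma=\tfrac\kappa2C_\star\varepsilon_*^2 .$$
The hypotheses say that $\varepsilon_*$ is in the scarce limit. We have $\lambda(\varepsilon_*)\beta=\frac25\Gamma$, and the claimed regret is $\frac35\Gamma$. Theorem 5.1 gives $r^*\ge(\frac35-o(1))\Gamma$.

For the upper bound, fix $a\in(1,2)$ and $\delta>0$. Fix $h$ with $a^2C_h/C_\star<a^2+\delta$. Take $L=\lceil ha^2\varepsilon_*^2/(2\sigma^2)\rceil$, so that $\varepsilon=(a+o(1))\varepsilon_*$.

We may replace $\sigma$ in $\pi(\sigma,h,L)$ by a nearby rational $\hat\sigma$. To see this, drive the two environments by the same $X$. Given $X$, the relative entropy between two transcripts of a block is at most $\frac12\sum_t\|X(\sigma^2t)-X(\hat\sigma^2t)\|_\infty^2$. As $\hat\sigma\to\sigma$, the values of $r$ and $q$ in the two environments therefore converge to each other, uniformly over policies of bounded block length.

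Apply Lemma 4.6 at a sufficiently close $\hat\sigma$. We obtain a listed policy $\pi$ such that $y=r(\pi)/\Gamma$ and $x=\frac25q(\pi)/\beta$ eventually satisfy
$$y+a^5x\le a^2+\delta .$$
Theorem 5.1 at $\varepsilon_*$ and at $a^2\varepsilon_*$ eventually gives
$$y+x\ge1-\delta,\qquad y+a^{10}x\ge a^4-\delta .$$
Subtracting,
$$\frac{a^4-a^2-2\delta}{a^{10}-a^5}\le x\le\frac{a^2-1+2\delta}{a^5-1}.$$
Since $(a^2-1)/(a^5-1)<2/5$, a small enough $\delta$ gives $\frac25-O(a-1)\le x<\frac25$. Hence $q(\pi)<\beta$ and $y\le\frac35+O(a-1)$, with absolute constants. Apply Lemma 4.3 and let $a\downarrow1$.

**Part (ii).** The argument above holds along every sequence in the regime of (i). So there are $c,C>0$ such that, whenever $C\sigma^2\le\beta\le c\sqrt\sigma$, some listed policy has $q<\beta$ and $r=O((\sigma^2/\beta)^{2/3})$. For larger $\beta$, the policy for $c\sqrt\sigma$ is eligible and has regret $O(\sigma)$. For smaller $\beta$, use $r\le1$.

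For fixed $K$, $\Phi$ has the order claimed in (ii). Theorem 5.2 therefore gives the lower bound. ∎

## C Many Arms (Proof of Theorem 4.2)

The lower bound is Theorem 5.2. For the upper bound we may assume $u<1$, since otherwise $\Phi=1$. Note that $u\ge\sqrt\sigma$. Set
$$K'=\min\{K,\lceil1/u\rceil\},\qquad g=\max\{\sqrt\sigma,(K'\sigma^2/\beta)^{1/3}\},\qquad\Lambda=\lceil20\ln(1/\sigma)\rceil .$$
Choose a rational $\rho\in[\Lambda g,2\Lambda g]$, and let $w=\lfloor\rho^2/(\Lambda\sigma^2)\rfloor$. We claim that
$$r(\mathrm{TieQue})\le\mathbf 1\{K'<K\}/K'+O(\Lambda^2K'g^2). \tag{9}$$

This is trivial if $\rho>1$. Otherwise consider $\pi'(K',\rho,\Lambda,w)$. Reflected Brownian motion is a 1-Lipschitz image of free Brownian motion, so an arm moves by more than $\rho$ in a block with probability at most $2e^{-\Lambda/2}$. For small $\sigma$, a block is thus irregular for the first $K'$ arms with probability at most $\sigma^3$.

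By Lemma B.2, the query rate is
$$O\big(K'\Lambda/(\rho w)\big)+\sigma^3=O(\beta/\Lambda)+\sigma^3<\beta .$$
The regret per round against the best of the $K'$ arms is
$$O(K'\Lambda^2/w+K'\rho^2)+\sigma^3=O(\Lambda^2K'g^2).$$
Ignoring the other arms costs $\frac1{K'+1}-\frac1{K+1}$. Lemma 4.3 now gives (9).

Since $K'\le2/u$, we have $K'g^2=O(u)$. If $K'=K$, then $K'g^2$ is also at most the third term of $\Phi$. If $K'<K$, then $\Phi=u\ge1/K'$. In both cases, (9) is $O(\Lambda^2\Phi)$. ∎

**Bounded rewards.** Theorem 4.2 also holds for Bernoulli rewards $R$ with mean $(1+2\mu_t^k)/4$. For the upper bound, feed the algorithm $2R-\frac12$, which has mean $\mu_t^k$ and is 1-sub-Gaussian. In the lower bound, only the constant in the relative entropy estimate of Appendix D.2 changes.

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

**Step 1: Queries pay for precision.** Let $q_t^k$ indicate a query of arm $k$ in round $t$. Put $\phi(n)=n/(1+\sigma^2n)$, and define
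$$n_1^k=0,\qquad n^k_{t+1}=\phi(n_t^k+q_t^k).$$
Since $n-\phi(n)=\sigma^2n\phi(n)\ge\sigma^2\phi(n)^2$, telescoping gives $\sum_{t\le T}q_t^k\ge\sigma^2\sum_{t\le T}(n_t^k)^2$ on every path. Hence
$$\mathcal R_T+\lambda(\varepsilon)\,\mathbb EQ_T\ge\sum_{t\le T}\mathbb E H_t,\qquad H_t=\max_k\mu_t^k-\mu_t^{A_t}+\frac{\varepsilon^5}8\sum_k(n_t^k)^2 .$$

**Step 2: Localization.** Fix $h$, take $J$ and $\rho$ from (3), and let $s_0=\varepsilon^2v_J/2$. Fix a round $t$ with $\sigma^2t>s_0$. Condition on the algorithm's random seed, and on the path and the feedback up to diffusion time $\sigma^2t-s_0$. Let $z$ be the state at that time.

Suppose $z\in N^-_{kl}$. These sets are disjoint for different pairs. Put
$$m=(z_k-z_l)/\varepsilon,\qquad\theta=(\mu_t^k-\mu_t^l)/\varepsilon .$$
Let $d=1$ if $A_t=k$, and $d=-1$ otherwise. Define
$$F=\min\{|\theta|,3J^{2/3}\}\mathbf 1\{d\theta<0\}+\min\Big\{\frac1h,\ \frac{\varepsilon^4}8\big((n_t^k)^2+(n_t^l)^2\big)\Big\}.$$
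If no coordinate moves by more than $\rho$, then every other arm is worse than both $k$ and $l$, so $H_t\ge\varepsilon F$. We have $F=O(J^{2/3})$ and $\rho J^{2/3}=O(1/J)$. By Lemma B.1, the conditional mean of $H_t$ is at least
$$\varepsilon\big(\mathbb E_{\rm free}F-O(1/J)\big).$$
In the free model, removing the truncation of $|\theta|$ changes the expectation by $\varepsilon^{\omega(1)}$.

**Step 3: The algorithm is a test.** In the free model, also reveal the paths and noise of the other arms. Then $\theta\sim N(m,v_J)$. Given the observations, $\mu_t^k$ and $\mu_t^l$ remain independent Gaussians.

Each query of $k$ or $l$ lowers the posterior variance $v$ of $\theta$ by a predictable amount $\delta>0$. It moves the posterior mean by an $N(0,\delta)$ increment, which is an invertible affine function of the observed reward. Watching the Brownian signal from precision $1/v$ to $1/(v-\delta)$ has the same effect on the posterior. We can therefore generate each reward from that signal and preserve the joint law of the data and $\theta$. In this way, the algorithm's actions up to its choice of $A_t$ form a test. Let $\tau$ be its final posterior precision.

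The map $\phi$ is increasing and sub-additive, and $\phi(1/s)=1/(s+\sigma^2)$. By induction over rounds, the posterior precision of $\mu_t^k$ is at most $n_t^k+1/s_0$, and likewise for $l$. The precision of a difference of independent Gaussians is at most a quarter of the sum of their precisions. Hence
$$\tau\le\frac{\varepsilon^2}4(n_t^k+n_t^l)+\frac1{v_J}.$$
It follows that $\min\{\tau^2,1/h\}$ exceeds the second term of $F$ by at most $O(1/J)$. Inequality (6) then yields
$$\mathbb E_{\rm free}F\ge(1+\sqrt h)^{-2}\big(G_J(m)-e_J(m)\big)-O(1/J).$$

**Step 4: Integration.** Integrate over $|m|\le J^{2/3}$ using Lemma B.1(c), and sum over pairs. The error $O(1/J)$ integrates to $o(1)$. By (5), the integral of $G_J\le\psi(\cdot,v_J)$ outside this range is also $o(1)$. Lemma 4.4(b) gives
$$\mathbb EH_t\ge\frac\kappa2\,\varepsilon^2\Big(\frac{C_\star-\sqrt h/2}{(1+\sqrt h)^2}-o(1)\Big),$$
uniformly over $t$, $\sigma$ and the algorithm. Average over $t$, let $T\to\infty$, then $\varepsilon\to0$, and finally $h\to0$. ∎

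### D.2 Proof of Theorem 5.2

**Step 1: One window.** First let $p\equiv1$. Take $\sigma\le\gamma\le1/4$ and $w=\lfloor\gamma^2/\sigma^2\rfloor$. Fix $t>w$, and let $Q$ count the queries in rounds $t-w,\dots,t-1$. Condition on the history before this window and on $z=\mu_{t-w}$. Suppose the two largest coordinates of $z$ differ by at most $\gamma$.

Every arm $k$ then has a rival $l\ne k$ with $z_l\ge z_k-\gamma$. Choose an interval $[y,y+3\gamma]\subseteq[0,1]$ that contains $z_k$. On $[0,1]$, the reflected transition density dominates the Gaussian one, whose variance lies in $[\gamma^2/2,\gamma^2]$. So, with probability at least an absolute constant $c_1>0$, we have both $\mu_t^k\le y+\gamma$ and $\mu_t^l\ge y+2\gamma$. Arm $k$ then has regret at least $\gamma$.

Cap the algorithm at $\lfloor c_1^2/\gamma^2\rfloor$ queries in the window. Compare the true model with a null model that has the same path law, but whose feedback has the frozen means $z$. Under the null, the actions are independent of the path. The regret in round $t$ is therefore at least $\gamma$ with probability at least $c_1$.

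Each mean has squared displacement at most $\gamma^2$ in expectation. The relative entropy of the null with respect to the true model is thus at most $(c_1^2/\gamma^2)\gamma^2/2$. Pinsker's inequality gives, for the original algorithm,
$$\mathbb P\big(\text{regret in round }t\ge\gamma\ \text{ or }\ Q>c_1^2/\gamma^2\big)\ge c_1/2. \tag{10}$$
For general $p$, Girsanov's theorem shows that the drift changes the path law by $O(\gamma)$ in total variation. So (10) holds with $c_1/4$ when $\gamma$ is small.

**Step 2: Summing over windows.** Let $P_\gamma$ be the probability of the assumed near-tie. For $p\equiv1$ it equals $1-(1-\gamma)^K$. In general, $P_\gamma\ge\frac12(\min p)\min\{1,K\gamma\}$.

The average of $\mathbb EQ$ over $t$ is at most $\beta w+o(1)$ as $T\to\infty$. By Markov's inequality, the event $Q>c_1^2/\gamma^2$ has average probability $O(\beta\gamma^4/\sigma^2)$. It is impossible when $\gamma^4\le c_1^2\sigma^2$, because $Q\le w$. Thus, for a small constant $c_2$,
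$$r^*=\Omega(\gamma P_\gamma)\qquad\text{whenever }\ \gamma^4\le c_2\,\sigma^2\max\{1,P_\gamma/\beta\}. \tag{11}$$

**Step 3: Choice of scale.** Let $c_3$ be a sufficiently small constant.

- If $Ku\ge1$, take $\gamma=c_3\min\{1,u\}$. Then (11) gives $\Omega(\min\{1,u\})$.
- If $Ku<1$, take $\gamma=c_3\max\{\sqrt\sigma,(K\sigma^2/\beta)^{1/3}\}$, which is at most $1/K$. Then (11) gives $\Omega(K\gamma^2)$.

Both choices satisfy $\gamma\ge\sigma$ for small $\sigma$, and both bounds are $\Omega(\Phi)$.

If the query times are independent of the means, then $Q$ is independent of the near-tie. Their joint event has average probability $O(P_\gamma\,\beta\gamma^4/\sigma^2)$. The choice $\gamma=c_3\min\{1,u\}$ is then always allowed, and it gives $r(\mathcal A)=\Omega(\min\{1,u,Ku^2\})$. Since $u^2=\sigma/\sqrt\beta$, this is the claimed bound. ∎
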